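\documentclass{amsart}
\usepackage{amsmath,amssymb,natbib,fullpage}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\hL}{\hat L}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\dtv}{d_{TV}}

\title[Exact Likelihoods and Stable Laws]{On Exact Likelihoods from Finitely Many Replicates and the Stable Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Synthetic and empirical likelihood methods for Approximate Bayesian Computation (ABC) estimate the likelihood of an $r$-dimensional summary statistic from a fixed number of simulated replicates. For Gaussian summaries this can be done without bias. In this article, we determine how far normality can be relaxed. Consider a class of densities closed under convolution and invertible affine maps, whose one-dimensional projections satisfy a tail regularity condition (finite variance is enough). We prove that the class has an unbiased density estimator of bounded total mass, based on finitely many replicates, if and only if all these projections are shifted symmetric stable laws with one common index $\alpha\in[1,2]$. The estimator is allowed to be non-linear and signed. When the condition holds, $r+2$ replicates suffice, although the class may be infinite-dimensional. Our estimator is non-negative and explicit. It integrates over weights satisfying the empirical likelihood ABC constraints, instead of maximising over them. With replicates of half the sample size, the same construction is exact for every non-degenerate stable law of known index $\alpha\in(0,2]$, whatever its location, skewness and spectral measure. With $r+3$ replicates its variance is finite. For averages of independent observations that satisfy a stable local limit theorem with known index, the resulting posterior converges to the target posterior in prior-averaged total variation, with no tolerance and with the number of replicates held fixed.
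\end{abstract}

\maketitle

\section{Introduction}

Many statistical models can be simulated but have no tractable likelihood. Approximate Bayesian computation (ABC) reduces the data from such a model to a vector of summary statistics, and aims at the posterior distribution of the parameter given that vector. The only access to the density of the summaries is through replicates drawn from the model.

The available procedures pay for this in one of two ways. Rejection and kernel methods \citep{bzb} make no assumption on the density, but they need a tolerance. Their bias disappears only as the tolerance shrinks, and their cost then grows \citep{fmrr}. The \emph{synthetic likelihood} of \citet{wood} needs no tolerance, but takes the summaries to be Gaussian. When they are, the unbiased density estimator of \citet{go} gives the exact posterior with a fixed number of replicates \citep{price}. Saddlepoint and semi-parametric versions relax the Gaussian form \citep{fasiolo,an}, and give up exactness in doing so. The large-sample theory of \citet{fndk} rests on a Gaussian limit.

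\citet{cgp} proposed a method, called ABCel, intended to avoid both prices. They simulate $m$ replicates, and maximise an empirical likelihood over the weights under which the weighted mean of the replicates equals the observed summary. Neither a tolerance nor a parametric form is specified. They emphasise non-Gaussian summaries, and they observe that the shape of their posterior changes with $m$. Their proposal raises a basic question.

\begin{quote}
\emph{For which classes of summary distributions can a fixed number of replicates deliver the correct likelihood?}
\end{quote}

The two ends of the scale are classical. There is no unbiased estimator for the class of all continuous densities, and convex classes are subject to strong restrictions \citep{rosenblatt,bl}. Unbiased estimators exist in various parametric families, typically by conditioning on a sufficient statistic \citep{go,sq}. Debiasing a sequence of kernel estimates \citep{tk} uses an unbounded number of replicates and can give negative values, a defect that is hard to remove \citep{jt}.

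In this article, we answer the question for classes that share the two closure properties of the Gaussian family, under a tail regularity condition. The answer is a family of stable laws.

\subsection{Notations}
The summary takes values in $\R^r$. Its observed value is $s_o$, and $\bs=(s_1,\ldots,s_m)$ denotes $m$ independent replicates. An \emph{$m$-replicate likelihood} is a measurable real function $\hL(x;\bs)$ of \emph{bounded mass}, that is,
\begin{equation}\label{eq:mass}
\sup_{\bs}\int|\hL(x;\bs)|\,dx<\infty .
\end{equation}
It is \emph{proper} if it is a probability density in $x$ for each $\bs$, as kernel estimates and Gaussian synthetic likelihoods are. It is \emph{exact} for a class $\cC$ of densities if, for every $f\in\cC$ and replicates drawn from $f$, we have $E\hL(x;\bs)=f(x)$ for almost every $x$.

We write $\cS_\alpha$ for the class of densities under which every non-zero linear functional has a shifted symmetric $\alpha$-stable law. Equivalently, the characteristic function satisfies
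\begin{equation}\label{eq:sym}
\phi(u\xi)=\exp\{iu\mu(\xi)-|u|^\alpha\sigma(\xi)\},\qquad u\in\R,\ \xi\in\R^r,
\end{equation}
for some real functions $\mu$ and $\sigma$. The class $\cS_2$ is the Gaussian family. For $\alpha<2$ and $r\ge2$, the class $\cS_\alpha$ is infinite-dimensional, since it involves an unknown spectral measure on the sphere \citep{st}.

\subsection{An exact likelihood for stable summaries.}
For each $\alpha\in[1,2]$ we construct a proper likelihood that uses $r+2$ replicates and is exact for $\cS_\alpha$ (Theorem \ref{thm:exact}). It is an integral over weights that satisfy the linear constraints of ABCel. If the replicates come from shorter data sets, the construction covers all stable laws of any known index $\alpha\in(0,2]$, including the skewed ones. These are all the non-degenerate limits of averages of i.i.d.\ vectors under scalar normalisation.

\subsection{A characterisation of the stable laws.}
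Suppose $\cC$ is closed under convolution and invertible affine maps, and has regular tails in the sense of (A2) below. Our main result, Theorem \ref{thm:char}, states that $\cC$ has an exact likelihood of bounded mass if and only if $\cC\subseteq\cS_\alpha$ for some $\alpha\in[1,2]$. No linearity, equivariance or positivity is assumed of the estimator. For any other such class, proper likelihoods with a fixed number of replicates cannot have both vanishing bias and bounded integrated variance.

\subsection{Consequences for the posterior.}
With $r+3$ replicates the new likelihood has finite variance, and its relative integrated variance has a bound that does not depend on the model (Theorem \ref{thm:var}). If the summaries are close in total variation to stable laws of known index, the resulting posterior is close to the target, on average under the prior predictive distribution (Theorem \ref{thm:post}).

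Several ingredients are old. That suitable linear combinations reproduce a stable law is its defining property. Characterisations through identically distributed linear forms go back to P\'olya and Linnik \citep{klr}, and random coefficients lead to the fixed points of the smoothing transform \citep{dl,am}. The Cauchy case of our identity is akin to the invariance of that law under Dirichlet averaging \citep{yamato}. All these results concern linear forms, whereas Theorem \ref{thm:char} concerns arbitrary estimators. Shorter replicates are familiar from subsampling \citep{pr}, and \citet{everitt} uses them in synthetic likelihood. Bayesian inference for multivariate stable models has used ABC with a tolerance \citep{psf} or series representations with a specified spectral family \citep{unni}. To our knowledge, neither the estimator for general stable laws nor the characterisation has appeared before. All proofs are in the Appendix.

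\section{The Stable Synthetic Likelihood}\label{sec:con}

\subsection{Setup}
Let $f$ be a stable density on $\R^r$ with characteristic function $\phi$. For $k\ge1$, let $f^{[k]}$ be the density with characteristic function $\phi(k\xi)^{1/k}$. If $f$ is the law of the average of $n$ i.i.d.\ stable vectors, then $f^{[k]}$ is the law of the average of $n/k$ of them. Thus $k=1$ corresponds to replicates of the same size as the observed data, and $k=2$ to replicates of half that size. We consider two cases.
\begin{itemize}
\item[(I)] $k=1$, $1\le\alpha\le2$ and $f\in\cS_\alpha$.
\item[(II)] $1<k<m$, $0<\alpha\le2$ and $f$ is any $\alpha$-stable density.
\end{itemize}
In both cases $\alpha$ and $k$ are known, and nothing else about $f$ is used.

\subsection{Construction of the Likelihood}
Put $h_i=s_i-x$, where $x=s_o$ in applications. ABCel maximises $\prod_iw_i$ over
\[
\mathcal{W}=\Big\{w~:~w_i>0,\ \sum_{i=1}^m w_i=1,\ \sum_{i=1}^m w_ih_i=0\Big\}.
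\]
We keep the two linear constraints and add one that does not involve the data. In case (II), let
\[
\cM=\Big\{w~:~w_i>0,\ \sum_i w_i=1,\ H_\alpha(w)=\log k\Big\}.
\]
Here $H_\alpha(w)=(1-\alpha)^{-1}\log\sum_iw_i^\alpha$ is the R\'enyi entropy of the weights, and $H_1(w)=-\sum_i w_i\log w_i$. In case (I) with $\alpha>1$, negative weights are needed, and we let
\[
\cM=\Big\{w\in\R^m~:~\sum_i w_i=1,\ \sum_i|w_i|^\alpha=1\Big\}.
\]
Let $\varrho(u)=|u|^\alpha$ for $\alpha\ne1$ and $\varrho(u)=u\log u$ for $\alpha=1$. Let $N(w)$ be the $2\times m$ matrix with columns $(1,\varrho'(w_i))$, and let $M(w)$ be the $(r+2)\times m$ matrix with columns $(h_i,1,\varrho'(w_i))$. With $\mathcal{H}^j$ denoting $j$-dimensional Hausdorff measure, define the probability measure
\[
\nu(dw)=Z^{-1}\det(NN^T)^{-1/2}\,\mathcal{H}^{m-2}(dw)\quad\text{on }\cM .
\]
The normalising constant $Z$ depends only on $(\alpha,k,m)$. The \emph{stable synthetic likelihood} is
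\begin{equation}\label{eq:L}
\hL(x;\bs)=\frac1Z\int_{\{w\in\cM\,:\,\sum_iw_ih_i=0\}}\det(MM^T)^{-1/2}\,\mathcal{H}^{m-r-2}(dw).
\end{equation}
In case (I) with $\alpha=1$, no extra constraint is needed. There $\cM$ is the open simplex, the last rows of $N$ and $M$ are deleted, and the dimensions of both Hausdorff measures increase by one.

\begin{theorem}\label{thm:exact}
Let $m\ge r+2$, and suppose that (I) or (II) holds. For almost every $\bs$, the function \eqref{eq:L} is a probability density in $x$. If $s_1,\ldots,s_m$ are i.i.d.\ with density $f^{[k]}$, then
\[
E\hL(x;\bs)=f(x)\qquad\text{for almost every }x .
\]
In case (I) with $\alpha=1$, it is enough that $m\ge r+1$.
\end{theorem}

On the exceptional null set of $\bs$ we replace \eqref{eq:L} by any fixed density, so that $\hL$ is proper.

\subsection{Examples}
When $m=r+2$, the linear constraints define a line of weights. By strict convexity or concavity of $\varrho$, this line meets $\cM$ in at most two points, and
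\begin{equation}\label{eq:two}
\hL(s_o;\bs)=\frac1Z\sum_{w\in\cM\,:\,\sum_iw_ih_i=0}\frac{1}{|\det M(w)|}.
\end{equation}
The computation requires only linear algebra and a one-dimensional root search. With $k=2$, it uses as much simulated data as $(r+2)/2$ full data sets.

For $\alpha=2$ and $k=1$, the measure $\nu$ is uniform on a sphere, and \eqref{eq:L} is the estimator of \citet{go}.

For $\alpha=1$ and $k=1$, the likelihood is proportional to the volume of the ABCel feasible set $\mathcal{W}$ divided by $\det(MM^T)^{1/2}$. This is the simplex spline with knots $s_1,\ldots,s_m$, the multivariate form of the spline of \citet{cs}. With $m=r+1$, it is the uniform density on the convex hull of the replicates. The geometry of ABCel is therefore exactly right for Cauchy summaries, once maximisation is replaced by integration.

\section{Characterisation of the Classes with an Exact Likelihood}\label{sec:char}

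In this section the replicates are drawn from $f$ itself, as they are in ABCel and in the synthetic likelihood. We make two assumptions on a non-empty class $\cC$ of densities on $\R^r$.
\begin{itemize}
\item[(A1)] (Closure) $\cC$ is closed under convolution and under invertible affine maps.
\item[(A2)] (Regular tails) If $s$ has a density in $\cC$ and $\xi\ne0$, the characteristic function $\phi$ of $\xi^Ts$ satisfies
\[
\phi(t)=\phi_*(t)+o(|t|^\alpha)\qquad\text{as }t\to0,
\]
where $\phi_*$ is the characteristic function of a non-degenerate stable law of index $\alpha$. Both $\phi_*$ and $\alpha$ may depend on the density and on $\xi$.
\end{itemize}
Assumption (A1) says that the method should remain valid when the summaries are linearly recombined, and when independent contributions to them are added. Assumption (A2) holds for all laws with finite variance and for all stable laws. It also holds for tails $P(\pm\xi^Ts>y)\sim c_\pm y^{-\alpha}$ with $\alpha\in(0,2)\setminus\{1\}$ \citep[Section 2.6]{il}. It is preserved by the operations in (A1). Every density with regular tails therefore generates a class satisfying both assumptions.

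\begin{theorem}\label{thm:char}
Under (A1) and (A2), the following statements are equivalent.
\begin{enumerate}
\item[(a)] For some finite $m$, there is an $m$-replicate likelihood, of bounded mass and possibly signed, that is exact for $\cC$.
\item[(b)] For some finite $m$, there is a sequence $\hL_j$ of proper $m$-replicate likelihoods such that, for every $f\in\cC$,
\[
\int|E_f\hL_j(x;\bs)-f(x)|\,dx\to0\qquad\text{and}\qquad\sup_jE_f\int\hL_j(x;\bs)^2\,dx<\infty .
\]
\item[(c)] $\cC\subseteq\cS_\alpha$ for some $\alpha\in[1,2]$.
\end{enumerate}
When they hold, one can take $m=r+2$ and a proper likelihood in (a), and $m=r+3$ in (b).
\end{theorem}

The following consequences are immediate.

\begin{corollary}\label{cor:no}
For no finite $m$ is there an $m$-replicate likelihood of bounded mass that is exact for any of the following classes:
\begin{enumerate}
\item[(i)] a class satisfying (A1) that contains a non-Gaussian density with finite variance;
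\item[(ii)] the class of all $\alpha$-stable densities, for a given $\alpha<2$;
\item[(iii)] the class $\cS_\alpha$, for a given $\alpha<1$.
\end{enumerate}
\end{corollary}

For (i), the theorem is applied to the subclass generated by that one density. Parts (ii) and (iii) should be compared with case (II) of Theorem \ref{thm:exact}. For these classes, no finite number of full-size replicates gives an exact likelihood, while $r+2$ half-size replicates do.

\begin{remark}
\rm Exactness of the likelihood cannot in general be traded for exactness of the posterior. Suppose $\hL$ is proper and translation equivariant. In the location model $f(x-\theta)$ with a flat prior, its mean is $\tilde f(x-\theta)$ for some density $\tilde f$. The resulting posterior is $\tilde f(s_o-\theta)$, which is correct only if $\tilde f=f$.
\end{remark}

We briefly describe why Theorem \ref{thm:char} holds, taking $r=1$. Exactness is a linear condition on the products $\phi(t_1)\cdots\phi(t_m)$. By closure under convolution, these products span an algebra. At frequency one, an exact estimator must act on this algebra as evaluation at the point $(1,0,\ldots,0)$. The points that the algebra cannot tell apart from this one are the weights $w$ for which $\sum_iw_is_i$ has the same law as $s_1$, throughout the class.

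If (c) fails, the only such weights are the coordinate vectors. We then construct elements of the algebra with arbitrarily narrow peaks at these vectors, and with controlled norm. The peaks force the estimator to behave at high frequencies like the empirical distribution of the replicates. By the Riemann--Lebesgue lemma, no integrable function does so.

\section{Properties of the Stable Synthetic Likelihood}\label{sec:prop}

\subsection{Variance and the Number of Replicates}
Let $w$ and $w'$ be independent draws from $\nu$, and put
\[
V=E\bigg[\bigg(\frac{2k^{1-\alpha}}{\sum_i|w_i-w_i'|^\alpha}\bigg)^{r/\alpha}\bigg].
\]
This number depends only on $(r,m,\alpha,k)$.

\begin{theorem}\label{thm:var}
In the setting of Theorem \ref{thm:exact},
\begin{equation}\label{eq:mise}
E\int\{\hL(x;\bs)-f(x)\}^2dx\le(V-1)\int f(x)^2dx,
\end{equation}
with equality in case (I). If $m\ge r+3$, then $V<\infty$, and $E\hL(x;\bs)^2\le C\|f\|_\infty^2$ for almost every $x$, where $C$ depends only on $(r,m,\alpha,k)$.
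\end{theorem}

Averaging over $J$ independent groups of replicates preserves exactness and divides the variance by $J$. Stable densities of known index are thus estimated at the parametric rate in each fixed dimension, uniformly over the spectral measure. The number of replicates needed for a given relative integrated variance can be computed from $V$ before the model is simulated.

\subsection{Accuracy of the Posterior}
Let $\theta$ have a prior $\pi$ on a standard Borel space. Let $P_\theta$ be the law of the summary, and let $P'_\theta$ be the law of one replicate. At each $\theta$ we compute $\hL_\theta$ from \eqref{eq:L} with a given index $\alpha(\theta)$. All dependence on $\theta$ is assumed measurable. A pseudo-marginal chain \citep{ar} driven by $\hL_\theta(s_o;\bs)$ has the invariant marginal
\[
\tilde\Pi(d\theta\mid s_o)\propto E_\theta\hL_\theta(s_o;\bs)\,\pi(d\theta).
\]
If this expression cannot be normalised, we set $\tilde\Pi=\pi$. The target posterior $\Pi(\cdot\mid s_o)$ is the conditional law of $\theta$ given the summary.

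\begin{theorem}\label{thm:post}
Let $m\ge r+2$. For each $\theta$, let $g_\theta$ be a stable density of index $\alpha(\theta)$ satisfying (I) or (II). If $s_o$ is drawn from the prior predictive distribution, then
\[
E\,\dtv\{\tilde\Pi(\cdot\mid s_o),\Pi(\cdot\mid s_o)\}\le2\int\Big\{\dtv(P_\theta,g_\theta)+m\,\dtv\big(P'_\theta,g_\theta^{[k]}\big)\Big\}\pi(d\theta).
\]
\end{theorem}

No identifiability or smoothness in $\theta$ is required. For exactly stable summaries the right side is zero. For averages we obtain the following limit theorem.

\begin{corollary}\label{cor:avg}
Let the summary be the average of $n$ i.i.d.\ vectors in $\R^r$ with characteristic function $\phi_\theta$, where $n$ is even. Suppose that for $\pi$-almost every $\theta$, some power of $|\phi_\theta|$ is integrable and
\[
\phi_\theta(\xi)=\phi_{*,\theta}(\xi)+o(|\xi|^{\alpha(\theta)})\qquad\text{as }\xi\to0,
\]
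where $\phi_{*,\theta}$ is the characteristic function of a stable density of known index $\alpha(\theta)$. Use $k=2$ and a fixed number $m\ge r+2$ of replicates, each an average of $n/2$ vectors. Then, under the prior predictive distribution,
\[
E\,\dtv\{\tilde\Pi(\cdot\mid s_o),\Pi(\cdot\mid s_o)\}\to0\qquad\text{as }n\to\infty .
\]
\end{corollary}

As an illustration, take the second sample moment of scaled Student $t_3$ data. Its limit is a totally skewed stable law of index $3/2$, and it has no finite variance for a Gaussian synthetic likelihood to estimate. Corollary \ref{cor:avg} applies with three half-size replicates and the two-term formula \eqref{eq:two}.

\section{Discussion}

This article identifies the classes, among those closed under convolution and affine maps and having regular tails, for which finitely many replicates give an exact likelihood of bounded mass. The Gaussian family is the only one with finite variance, but it is the endpoint of a continuum of stable classes. For these, the constraints of \citet{cgp} lead to a likelihood that needs no tolerance and no distance. Shorter replicates extend it to every stable density of known index.

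The results have limits. Theorem \ref{thm:char} assumes \eqref{eq:mass}. It therefore applies to ABCel only after that likelihood has been normalised in $x$, and it does not address a random, unbounded number of replicates. It says nothing about families that are not closed under convolution, such as the extreme value laws. We do not know whether (A2) can be removed. The construction requires the index, and it does not cover limits whose coordinates have different indices. Theorem \ref{thm:post} is an average over the prior, not a statement at each parameter value. Finally, we have not studied how the variance grows with $r$, nor the mixing of the resulting Markov chains.

\appendix

\section{Proofs of Results in Section \ref{sec:con}.}\label{app:A}

\noindent{\it Proof of Theorem \ref{thm:exact}.}
We first check that $\nu$ is well defined. This is clear when $\cM$ is the simplex. Otherwise, $\cM$ is a bounded level set of $R(w)=\sum_i\varrho(w_i)$ in the hyperplane $\sum_iw_i=1$, restricted to positive weights in case (II). The function $R$ is strictly convex or strictly concave. Its only critical point in the hyperplane is the uniform vector $\bar w$, which is not in $\cM$ because $k<m$. Hence $\cM$ is a non-empty $C^1$ manifold of dimension $m-2$.

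Let $\nabla R$ be the gradient within the hyperplane. Convexity or concavity gives
\[
|\nabla R(w)|\,|w-\bar w|\ge|R(w)-R(\bar w)|,
\]
and the right side is a positive constant on $\cM$. So $\det(NN^T)=m|\nabla R|^2$ is bounded below. As $\cM$ lies in the boundary of a bounded convex subset of the hyperplane, it follows that $0<Z<\infty$ and
\begin{equation}\label{eq:ball}
\nu\{w':|w'-w|\le\rho\}\le C\rho^{m-2}\qquad\text{for all }w\text{ and }\rho>0.
\end{equation}
The bound \eqref{eq:ball} also holds for the simplex.

Next, we show that for each fixed $w\in\cM$, the vector $\sum_iw_is_i$ has density $f$. In case (I), equation \eqref{eq:sym} and $\sum_iw_i=\sum_i|w_i|^\alpha=1$ give $\prod_i\phi(w_i\xi)=\phi(\xi)$.

In case (II), the standard form of a stable characteristic function \citep[Chapter 2]{st} gives, for $u>0$,
\[
\log\phi(u\xi)=\begin{cases}iu\mu(\xi)-u^\alpha z(\xi),&\alpha\ne1,\\ u\log\phi(\xi)+i\beta(\xi)\,u\log u,&\alpha=1,\end{cases}
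\]
for suitable functions $\mu$, $z$ and $\beta$. The log-characteristic function of $\sum_iw_is_i$ is $k^{-1}\sum_i\log\phi(kw_i\xi)$. For $\alpha\ne1$ it equals $\log\phi(\xi)$, because $\sum_iw_i=1$ and $k^{\alpha-1}\sum_iw_i^\alpha=1$. For $\alpha=1$ the same is true, because $\sum_iw_i\log(kw_i)=0$.

Now draw $w$ from $\nu$, independently of $\bs$, and let $Y=\sum_iw_is_i$. Then $Y$ has density $f$, and it remains to identify its conditional law given $\bs$. For each $w$, the matrix $N(w)$ has full row rank. Hence so does $M(w)$, for almost every $\bs$; replacing $h_i$ by $s_i$ is a row operation, so neither the rank nor $\det(MM^T)$ depends on $x$. By Fubini's theorem, for almost every $\bs$ the map $w\mapsto\sum_iw_is_i$ on $\cM$ is a submersion at $\nu$-almost every point. Its Jacobian is $\{\det(MM^T)/\det(NN^T)\}^{1/2}$. By the coarea formula, the conditional law of $Y$ given $\bs$ has the density \eqref{eq:L}. Taking expectations proves the theorem. For the simplex, $M$ has $r+1$ rows, and the argument needs only $m\ge r+1$.\hfill$\square$

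\section{Proofs of Results in Section \ref{sec:char}.}

The implications (c)$\Rightarrow$(a) and (c)$\Rightarrow$(b) of Theorem \ref{thm:char}, with the stated values of $m$, follow from Theorems \ref{thm:exact} and \ref{thm:var}. We prove the other two.

\medskip
\noindent{\it Proof that (b) implies (a).}
Take $f\in\cC$, and write $\check f(x)=f(-x)$. The density $f*\check f$ is in $\cC$. It dominates $g*\check g$ with $g=\min(f,1)$, and the latter function is continuous and positive at zero. So $\cC$ contains, for any ball, a dilate of $f*\check f$ that is bounded below on that ball. It follows that $\hL_j$ is bounded in $L^2(\R^r\times B)$ for every ball $B\subset\R^{rm}$.

A subsequence converges weakly in all these spaces to some $\hL\ge0$. For continuous $\chi$ of compact support, the functions $\bs\mapsto\int\chi\hL_j\,dx$ are bounded by $\|\chi\|_\infty$. They therefore converge to $\int\chi\hL\,dx$ in the weak$^*$ topology of $L^\infty$. Thus $\hL$ has mass at most one for almost every $\bs$, and we set it to zero elsewhere. Integrating against $f^{\otimes m}$ shows that $\hL$ is exact.\hfill$\square$

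\medskip
The rest of this section proves that (a) implies (c). We assume throughout that $\hL$ is exact for $\cC$.

\subsection{Reduction to one dimension}

\begin{lemma}\label{lem:weak}
$\hL$ is exact for every density that is a weak limit of members of $\cC$.
\end{lemma}

\noindent{\it Proof.}
By \eqref{eq:mass}, exactness is preserved under $L^1$ limits. Suppose $f_j\in\cC$ converges weakly to a density $f$. Let $g\in\cC$, and let $g_a$ be its dilate by a factor $a$. Then $f_j*g_a\to f*g_a$ in $L^1$ as $j\to\infty$, and $f*g_a\to f$ in $L^1$ as $a\to0$.\hfill$\square$

\medskip
Let $\cC_1$ be the class of densities of non-zero linear functionals of members of $\cC$. By affine closure, it is also the class of their first marginals, so it satisfies (A1) and (A2) on $\R$.

Given $p_1,\ldots,p_r\in\cC_1$, choose independent vectors $X_l$ with densities in $\cC$ such that the $l$th coordinate of $X_l$ has density $p_l$. Multiply the other coordinates of each $X_l$ by $\epsilon$, add the vectors, and let $\epsilon\to0$. By Lemma \ref{lem:weak}, $\hL$ is exact for $p_1\otimes\cdots\otimes p_r$. Now fix $p_2,\ldots,p_r$. Integrate $\hL$ over the last $r-1$ coordinates of $x$, and average it over the last $r-1$ coordinates of the replicates. The result is an exact $m$-replicate likelihood for $\cC_1$.

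It therefore suffices to prove (c) for $r=1$. Let $\bar\cC$ be the set of densities that are weak limits of members of $\cC$. It satisfies (A1), and $\hL$ is exact for it. We identify its members with their characteristic functions.

If $\phi\in\cC$ and $\phi_*$ is as in (A2), then suitable shifts of $\phi(tn^{-1/\alpha})^n$ converge to $\phi_*(t)$. Hence $\phi_*\in\bar\cC$. By symmetrisation and scaling,
\begin{equation}\label{eq:gen}
e^{-z|t|^\alpha}\in\bar\cC\qquad\text{for all }z>0 .
\end{equation}

\subsection{The algebra generated by the class}
Let $A$ be the Banach algebra of Fourier transforms $\Phi(t)=\int e^{it^T\bs}F(\bs)\,d\bs$ of functions $F\in L^1(\R^m)$, with norm $\|F\|_1$. Let $\cA\subseteq A$ be the closed linear span of the functions $\phi^{\otimes m}(t)=\prod_i\phi(t_i)$, $\phi\in\bar\cC$. By (A1), $\cA$ is an algebra and is invariant under dilation. Its elements are symmetric functions.

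Let $e_1,\ldots,e_m$ be the coordinate vectors, and put $\kappa_\lambda(\bs)=\int e^{i\lambda x}\hL(x;\bs)\,dx$. These functions are uniformly bounded. By the Riemann--Lebesgue lemma, $\kappa_\lambda(\bs)\to0$ for every $\bs$ as $\lambda\to\infty$. Exactness gives
\begin{equation}\label{eq:key}
\int\kappa_\lambda(\bs)F(\bs)\,d\bs=\Phi(\lambda e_1)\qquad\text{for all }\Phi\in\cA,\ \lambda\in\R,
\end{equation}
first for the generators and then by linearity and continuity.

For a compact cube $Q$, let $A(Q)$ be the algebra of restrictions to $Q$, with the quotient norm. Fix an index $\alpha$ for which \eqref{eq:gen} holds, and fix $p\in(1,2]$ with $p(1-\alpha)<1$. We use three standard facts; see \citet{katz} for the background.
\begin{itemize}
\item[(F1)] An element of $A(Q)$ with no zero is invertible (Wiener's lemma).
\item[(F2)] For $\Phi\in A$ and $t_0\in\R^m$, the map $a\mapsto\Phi(t_0+a\,\cdot)$ is continuous from $\R$ to $A(Q)$. This follows from the continuity of dilations in $L^1$ and, at $a=0$, from the approximate identity property.
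\item[(F3)] By the Hausdorff--Young and H\"older inequalities, $W^{1,p}(\R)$ embeds in the Fourier algebra of $\R$. For real $v$ on a bounded interval $I$, the $W^{1,p}(I)$ norm of $e^{i\zeta v}$ is at most $C(1+|\zeta|\,\|v'\|_p)$. Hence, for $\chi\in C_c^\infty(\R)$ and real $v_1,\ldots,v_m\in W^{1,p}(I)$, the Fourier representation
\[
\chi\Big(\sum_iv_i(t_i)\Big)=\int\tilde\chi(\zeta)\prod_ie^{i\zeta v_i(t_i)}\,d\zeta
\]
converges in $A(I^m)$. By dominated convergence, it depends continuously on $(v_1,\ldots,v_m)$.
\end{itemize}

For a function $v$ of one variable, write $\Sigma v(t)=\sum_iv(t_i)$. Fix $b>1$, let $Q=[-b,b]^m$, and let $\cB$ be the closure in $A(Q)$ of the restrictions of elements of $\cA$. By (F2), $\cB$ contains the constants. Define the real vector space
\[
\cV=\{v\in W^{1,p}[-b,b]~:~v\text{ real},\ v(0)=0,\ \Sigma v\in\cB\}.
\]

\begin{lemma}\label{lem:alg}
\begin{enumerate}
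\item[(i)] Suppose $\phi\in\bar\cC$ has no zero in $[-b,b]$, and let $\log\phi$ be its continuous logarithm with $\log\phi(0)=0$. Then the real and imaginary parts of $\Sigma\log\phi(a\,\cdot)$ belong to $\cB$, and depend continuously on $a\in[-1,1]$. In particular, $t$ and $|t|^\alpha$ belong to $\cV$.
\item[(ii)] If $v\in\cV$ and $\chi\in C_c^\infty(\R)$, then $\chi(\Sigma v)\in\cB$.
\item[(iii)] There is $\Phi_0\in\cA$, supported in $Q$, with $\Phi_0(e_1)=1$ and $\Phi_0\cB\subseteq\cA$.
\end{enumerate}
\end{lemma}

\noindent{\it Proof.}
(i) The path $\Phi_a=\phi(a\,\cdot)^{\otimes m}$, $a\in[-1,1]$, is continuous in $\cB$, and $\Phi_0$ here equals $1$. By (F1) each $\Phi_a$ is invertible in $A(Q)$, and by compactness the inverses are bounded. Suppose that $\Phi_a=e^G$ with $G\in\cB$. For $a'$ within a fixed distance of $a$, the element $\Phi_{a'}e^{-G}$ lies in $\cB$ and is within $1/2$ of the identity. Its logarithm is then given by a power series, and so lies in $\cB$. Finitely many such steps from $a=0$ show that $\Sigma\log\phi(a\,\cdot)$ is a continuous path in $\cB$.

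Changing $a$ to $-a$ gives the complex conjugate, so the real and imaginary parts lie in $\cB$ as well. Applying this to \eqref{eq:gen} and to its translates gives the last assertion.

(ii) The power series of $e^{i\zeta\Sigma v}$ converges in $\cB$. Now use (F3).

(iii) The map $z\mapsto e^{-z|t|^\alpha}$ is holomorphic from $\{\operatorname{Re}z>0\}$ into $W^{1,p}(\R)$. So $z\mapsto\exp(-z\sum_i|t_i|^\alpha)$ is holomorphic into $A$. By \eqref{eq:gen} it lies in $\cA$ for real $z$, and hence for all $z$ by the identity theorem. Its norm grows polynomially on the line $\operatorname{Re}z=1$. Fourier inversion applied to $e^u\chi(u)$ shows that $\chi(\sum_i|t_i|^\alpha)\in\cA$ for every $\chi\in C_c^\infty(\R)$. Take as $\Phi_0$ such a function with $\chi(1)=1$ and $\chi$ supported in $(0,b^\alpha)$. Multiplication by $\Phi_0$ is bounded from $A(Q)$ to $A$, and it maps restrictions of elements of $\cA$ into $\cA$.\hfill$\square$

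\medskip
From now on $\Phi_0$ denotes the function in part (iii). The next lemma is the core of the argument.

\begin{lemma}\label{lem:peak}
The following two conditions cannot both hold.
\begin{enumerate}
\item[(P1)] The only points $t\in Q$ with $\Sigma v(t)=v(1)$ for all $v\in\cV$ are $e_1,\ldots,e_m$.
\item[(P2)] There are finitely many pairs $(v_l,c_l)$, with $v_l\in\cV$ and $c_l=c_l(\epsilon)>0$, that have two properties. First, the functions
\[
y\mapsto v_l(\epsilon y)/c_l\qquad\text{and}\qquad y\mapsto\{v_l(1+\epsilon y)-v_l(1)\}/c_l
\]
converge in $W^{1,p}$ on bounded intervals as $\epsilon\to0$. Second, there are $\eta,C>0$ such that for all small $\epsilon$,
\begin{equation}\label{eq:trap}
|t-e_1|\le\eta\ \text{ and }\ |\Sigma v_l(t)-v_l(1)|\le c_l\text{ for all }l\quad\Longrightarrow\quad|t-e_1|\le C\epsilon .
\end{equation}
\end{enumerate}
\end{lemma}

\noindent{\it Proof.}
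Suppose both hold. We may assume that $\eta<\min(1/2,b-1)$. Let $\chi$ be smooth and supported in $[-1,1]$, with $\chi(0)=1$.

By (P1) and compactness, there are finitely many $u_j\in\cV$ such that $\max_j|\Sigma u_j-u_j(1)|>1$ at all points of $Q$ outside the open $\eta$-balls around $e_1,\ldots,e_m$. By Lemma \ref{lem:alg}, the functions
\[
\Psi=\Phi_0\prod_j\chi\{\Sigma u_j-u_j(1)\},\qquad
\Psi_\epsilon=\Psi\prod_l\chi\Big\{\frac{\Sigma v_l-v_l(1)}{c_l}\Big\}
\]
belong to $\cA$. Both equal one at each $e_j$. By \eqref{eq:trap} and symmetry, $\Psi_\epsilon$ is supported in the balls of radius $C\epsilon$ around the $e_j$. We can thus write
\[
\Psi_\epsilon(t)=\sum_{j=1}^mG_{j,\epsilon}\{(t-e_j)/\epsilon\},
\]
where each $G_{j,\epsilon}$ is supported in the ball of radius $C$.

On a fixed cube containing this ball in its interior, $G_{j,\epsilon}(y)=\Psi_\epsilon(e_j+\epsilon y)$ for small $\epsilon$. The factor $\Psi(e_j+\epsilon y)$ converges in the restriction algebra of that cube by (F2). The other factors converge there by (P2) and (F3). Multiplying by a fixed smooth cut-off, we see that $G_{j,\epsilon}$ converges in $A$. That is, $G_{j,\epsilon}$ is the Fourier transform of a function $F_{j,\epsilon}$, and $F_{j,\epsilon}\to F_j$ in $L^1(\R^m)$.

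Put $\lambda=1/\epsilon$. The dilate $\Psi_\epsilon(\epsilon t)=\sum_jG_{j,\epsilon}(t-\lambda e_j)$ belongs to $\cA$, and it is the Fourier transform of $\sum_je^{-i\lambda s_j}F_{j,\epsilon}(\bs)$. By \eqref{eq:key},
\[
1=\Psi_\epsilon(e_1)\le\sum_j\int|\kappa_\lambda|\,|F_j|\,d\bs+\sup_\lambda\|\kappa_\lambda\|_\infty\sum_j\|F_{j,\epsilon}-F_j\|_1 .
\]
The right side tends to zero by dominated convergence, a contradiction.\hfill$\square$

\subsection{Three obstructions}
Near $e_1$ we write $t=(1+\delta,t_2,\ldots,t_m)$ and $T_\beta=\sum_{i\ge2}|t_i|^\beta$.

\begin{lemma}\label{lem:small}
If \eqref{eq:gen} holds, then $\alpha\ge1$.
\end{lemma}

\noindent{\it Proof.}
Suppose $\alpha<1$. If $\sum_it_i=\sum_i|t_i|^\alpha=1$, then $|t_i|\le1$. So $t_i\le|t_i|^\alpha$, with equality only for $t_i\in\{0,1\}$. This gives (P1).

For (P2), take the pairs $(t,\epsilon)$ and $(|t|^\alpha,\epsilon^\alpha)$. The required limits are $y$ and $y$ for the first pair, and $|y|^\alpha$ and $0$ for the second. The inequalities in \eqref{eq:trap} give
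\[
|\delta|\le\epsilon+T_1,\qquad T_\alpha\le\epsilon^\alpha+2|\delta|\le3\epsilon^\alpha+2\eta^{1-\alpha}T_\alpha .
\]
For small $\eta$ we get $T_\alpha\le C\epsilon^\alpha$, and then $|\delta|\le C\epsilon$. This contradicts Lemma \ref{lem:peak}.\hfill$\square$

\medskip
From now on $\alpha\ge1$, and we take $p=2$.

\begin{lemma}\label{lem:skew}
Every stable law in $\bar\cC$ is symmetric about some point.
\end{lemma}

\noindent{\it Proof.}
Suppose that $\bar\cC$ contains an asymmetric stable law. Its index $\alpha$ satisfies \eqref{eq:gen}, so $1\le\alpha<2$. By Lemma \ref{lem:alg}(i), $\cV$ contains $\operatorname{sgn}(t)|t|^\alpha$ if $\alpha>1$, and $t\log|t|$ if $\alpha=1$. It also contains $t$ and $|t|^\alpha$. Write $t_-=\max(-t,0)$. In both cases $\cV$ contains $t_-^\alpha$ and the function
\[
u(t)=\begin{cases}|t|^\alpha-t,&\alpha>1,\\ t\log|t|,&\alpha=1.\end{cases}
\]
This function vanishes at $0$ and $1$, and is negative between them. A point as in (P1) has non-negative coordinates that sum to one, and satisfies $\Sigma u=0$. It is therefore a coordinate vector.

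For (P2), take the pairs $(t,\epsilon)$, $(t_-^\alpha,\epsilon^\alpha)$ and $(u,|u(\epsilon)|)$. The rescalings of $t_-^\alpha$ are $y_-^\alpha$ at zero and $0$ at one. Those of $u$ converge to $-y$ at zero and to $(\alpha-1)y$ at one.

Under the inequalities in \eqref{eq:trap}, every $t_i\ge-\epsilon$, and so $\delta\le m\epsilon$. Thus $u(1+\delta)\le C\epsilon\le C'|u(\epsilon)|$, and each negative $t_i$ has $u(t_i)\le C|u(\epsilon)|$. All remaining terms of $\Sigma u$ are non-positive, while $\Sigma u\ge-|u(\epsilon)|$. It follows that $|u(t_i)|\le C|u(\epsilon)|$ for each positive $t_i$ with $i\ge2$. Now $|u|$ is increasing on $(0,\eta]$ for small $\eta$, and $u(K\epsilon)/u(\epsilon)\to K$ for each fixed $K$. Hence $t_i\le C\epsilon$, and then $|\delta|\le C\epsilon$. This contradicts Lemma \ref{lem:peak}.\hfill$\square$

\begin{lemma}\label{lem:second}
Suppose \eqref{eq:gen} holds. Let $v$ be twice continuously differentiable on $(-b,b)\setminus\{0\}$, with $v(a\,\cdot)\in\cV$ for all $a\in[-1,1]$, and
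\[
|v(t)|+|tv'(t)|=o(|t|^\alpha)\qquad\text{as }t\to0 .
\]
Then $v=0$ on $[-1,1]$.
\end{lemma}

\noindent{\it Proof.}
Suppose not. Let $t$ be a point as in (P1) that is not a coordinate vector. Since $\sum_it_i=\sum_i|t_i|^\alpha=1$, we have $\gamma=\max_i|t_i|<1$. Also $v(a)=\sum_iv(at_i)$ for $|a|\le1$. The function $S(\rho)=\sup_{0<|a|\le\rho}|v(a)|/|a|^\alpha$ therefore satisfies $S(\rho)\le S(\gamma\rho)$ for $\rho\le1$. Iterating gives $S(1)\le\lim_{\rho\to0}S(\rho)=0$, contrary to our supposition. So (P1) holds.

There is $a$ with $0<|a|\le1$ and $v'(a)\ne0$. Replacing $v$ by a multiple of $v(a\,\cdot)$, we may assume that $v'(1)=1$. Let $u(t)=|t|^\alpha-\alpha v(t)$, so that $u\in\cV$ and $u'(1)=0$.

For (P2), take the pairs $(v,\epsilon)$ and $(u,\epsilon^\alpha)$. Since $1\le\alpha\le2$, the rescalings of $v$ converge to $0$ at zero and to $y$ at one. The rescalings of $u$ converge to $|y|^\alpha$ at zero. At one they converge to $0$ if $\alpha<2$, and to $u''(1)y^2/2$ if $\alpha=2$.

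The inequalities in \eqref{eq:trap} give
\[
|\delta|\le2\epsilon+\vartheta T_\alpha,\qquad T_\alpha\le\epsilon^\alpha+\vartheta T_\alpha+C\delta^2,
\]
where $\vartheta\to0$ as $\eta\to0$. Substitute the first bound into the second, and use $\epsilon^2\le\epsilon^\alpha$ and $T_\alpha\le1$. For small $\eta$ this yields $T_\alpha\le C\epsilon^\alpha$, and then $|\delta|\le C\epsilon$. This contradicts Lemma \ref{lem:peak}.\hfill$\square$

\medskip
\noindent{\it Proof that (a) implies (c).}
Let $\phi\in\cC$, with $\phi_*$ and $\alpha$ as in (A2). By Lemmas \ref{lem:small} and \ref{lem:skew}, $\alpha\ge1$ and $\phi_*$ is a shifted symmetric stable law.

Suppose that $\phi\ne\phi_*$. Let $[0,t_*]$ be the largest interval starting at zero on which they agree; possibly $t_*=0$. As $\phi_*$ has no zeros, $\phi$ has none on a slightly longer interval. Choose a point inside that interval at which the two functions differ, and rescale so that this point is $1$. Then $\phi(1)\ne\phi_*(1)$, and we can choose $b>1$ so that $\phi$ has no zero in $[-b,b]$.

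Let $v_0$ be the real or the imaginary part of $\log\phi-\log\phi_*$, chosen so that $v_0(1)\ne0$. By (A2), $v_0(t)=o(|t|^\alpha)$. Define
\[
v(t)=\int v_0(at)\,\omega(a)\,da,
\]
where $\omega$ is a smooth probability density with compact support in $(0,1)$, concentrated so near $1$ that $v(1)\ne0$. The function $v$ is smooth away from zero, and
\[
tv'(t)=-\int v_0(at)\,\{a\omega(a)\}'\,da=o(|t|^\alpha).
\]
In particular $v'$ is bounded, since $\alpha\ge1$. By Lemma \ref{lem:alg}(i), $\Sigma v(a\,\cdot)$ is the integral of a continuous $\cB$-valued function for each $|a|\le1$. Hence $v(a\,\cdot)\in\cV$. This contradicts Lemma \ref{lem:second}, and so $\phi=\phi_*$.

Finally, suppose that two members of $\cC$ have indices $\alpha<\beta$. By Lemma \ref{lem:alg}(i), the function $v(t)=|t|^\beta$ satisfies the hypotheses of Lemma \ref{lem:second}, which is impossible. All members therefore have the same index, and (c) follows.\hfill$\square$

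\section{Proofs of Results in Section \ref{sec:prop}.}

\noindent{\it Proof of Theorem \ref{thm:var}.}
Let $\varphi$ be the characteristic function of a replicate, and let $\sigma=-\log|\phi|$. The function $\sigma$ is continuous, even, homogeneous of degree $\alpha$, and positive away from zero. Also $|\varphi|=\exp(-k^{\alpha-1}\sigma)$. By scaling and Plancherel's theorem,
\begin{equation}\label{eq:scale}
(2\pi)^{-r}\int e^{-c\sigma(\xi)}d\xi=(2/c)^{r/\alpha}\int f^2,\qquad c>0 .
\end{equation}

Let $Y=\sum_iw_is_i$ and $Y'=\sum_iw'_is_i$. By Appendix \ref{app:A}, given $\bs$ these vectors are independent with density $\hL(\cdot;\bs)$. Plancherel's theorem gives
\[
E\int\hL^2dx=(2\pi)^{-r}\int Ee^{i\xi^T(Y-Y')}\,d\xi=(2\pi)^{-r}\int E\prod_i\varphi\{(w_i-w_i')\xi\}\,d\xi .
\]
The product has modulus $\exp\{-k^{\alpha-1}\sigma(\xi)\sum_i|w_i-w'_i|^\alpha\}$. In case (I) it equals its modulus, by \eqref{eq:sym} and $\sum_i(w_i-w_i')=0$. By \eqref{eq:scale}, $E\int\hL^2\le V\int f^2$, with equality in case (I). Together with unbiasedness, this proves \eqref{eq:mise}. If $m-2>r$, then \eqref{eq:ball} gives $E\|w-w'\|_\infty^{-r}<\infty$, so that $V<\infty$.

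For the pointwise bound, put $D_{ij}=w_iw'_j-w_jw'_i$. Since $\sum_jD_{ij}=w_i-w'_i$, some pair $(i,j)$ has $|D_{ij}|\ge\|w-w'\|_\infty/m$. Given $w$ and $w'$, the characteristic function of $(Y,Y')$ at $(\xi,\xi')$ has modulus at most
\[
|\varphi(w_i\xi+w'_i\xi')|\,|\varphi(w_j\xi+w_j'\xi')| .
\]
By Fourier inversion, the conditional density of $(Y,Y')$ is at most $|D_{ij}|^{-r}\{(2\pi)^{-r}\int|\varphi|\}^2$. Average over $w$ and $w'$, and use \eqref{eq:scale} and $\int f^2\le\|f\|_\infty$. It follows that the density of $(Y,Y')$ is at most $C\|f\|_\infty^2$.

Consequently, the average of $\hL(\cdot;\bs)$ over any ball has second moment at most $C\|f\|_\infty^2$. The Lebesgue differentiation theorem, Fubini's theorem and Fatou's lemma give the same bound for $\hL(x;\bs)$ at almost every $x$.\hfill$\square$

\bigskip
\noindent{\it Proof of Theorem \ref{thm:post}.}
Let $\tilde P_\theta$ be the law with density $E_\theta\hL_\theta(\cdot;\bs)$. The likelihood $\hL_\theta$ is a Markov kernel, and by Theorem \ref{thm:exact} it maps $(g_\theta^{[k]})^{\otimes m}$ to $g_\theta$. Hence $\dtv(\tilde P_\theta,g_\theta)\le m\,\dtv(P'_\theta,g_\theta^{[k]})$.

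Let $D$ be the integral in the statement. Then the joint laws $J=\pi(d\theta)P_\theta(dx)$ and $\tilde J=\pi(d\theta)\tilde P_\theta(dx)$ are within total variation distance $D$. So are their $x$-marginals $P$ and $\tilde P$. The expected distance between the two posteriors is the distance between $J$ and $P(dx)\tilde\Pi(d\theta\mid x)$. By the triangle inequality, it is at most $\dtv(J,\tilde J)+\dtv(\tilde P,P)\le2D$.\hfill$\square$

\bigskip
\noindent{\it Proof of Corollary \ref{cor:avg}.}
Fix $\theta$ and omit it from the notation. Let $P_n$ be the law of the average, and let $g_n$ be the stable density with characteristic function $\phi_*(\xi/n)^n$. Then $g_n^{[2]}=g_{n/2}$. By Theorem \ref{thm:post} and dominated convergence, it suffices to show that $\dtv(P_n,g_n)\to0$. This is the classical local limit argument \citep[Chapter 4]{il}, which we recall.

Apply to both laws the affine map that takes $g_n$ to $g_1$. The characteristic function of $P_n$ becomes
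\[
\phi_*(\xi)\,\{\phi(\xi n^{-1/\alpha})/\phi_*(\xi n^{-1/\alpha})\}^n,
\]
which tends to $\phi_*(\xi)$. For some $c,\delta>0$, its modulus is at most $e^{-c|\xi|^\alpha}$ on $|\xi|\le\delta n^{1/\alpha}$. Its integral over the remaining region is exponentially small, because a power of $|\phi|$ is integrable and so $\sup_{|\xi|\ge\delta}|\phi(\xi)|<1$. The densities therefore converge uniformly, and Scheff\'e's lemma completes the proof.\hfill$\square$

\end{document}
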